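# Reusable Batches for Safe Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient method is safe if, with high probability, no policy it executes is worse than the previous one. Papini, Pirotta and Restelli obtained this guarantee for Gaussian policies on a bounded action space $\mathcal A$ by choosing the step size and the batch size together. Their bounds add up to order $\epsilon^{-4}$ trajectories before the gradient falls below $\epsilon$. We give a safe method for the same setting whose batch size depends on what earlier policies have left uncovered. With $m$ parameters it uses $\tilde O(m\epsilon^{-2})$ trajectories for any fixed finite horizon. For the infinite horizon it uses $\tilde O(m\epsilon^{-3+\chi})$, where

$$\chi=\min\Big\{1,\frac{2\log(1/\gamma)}{\log C}\Big\},\qquad C=2+\frac{|\mathcal A|}{\sqrt{2\pi}\sigma},$$

$\gamma$ is the discount factor and $\sigma$ is the standard deviation of the policy. For fixed $m\ge2$, we show that the exponent 2 cannot be improved, and that it is attainable over an infinite horizon exactly when $\gamma^2C\le1$. For $m=2$ the method is minimax optimal up to logarithms for every horizon and discount factor.

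## 1 Introduction

When a controller is tuned on the system it operates, every trial has a cost and a bad trial can cause damage. It is then natural to require that performance never decrease, and to ask how many trials learning takes under this requirement.

Monotonic improvement goes back to conservative policy iteration [1] and was brought to policy gradients in [2]. Papini, Pirotta and Restelli [3, Theorem 4.2] optimized the step size and the batch size jointly. When the gradient has size $\epsilon$, their update uses order $\epsilon^{-2}$ trajectories and guarantees a gain of order $\epsilon^2$. Reaching an $\epsilon$-stationary policy can therefore take order $\epsilon^{-4}$ trajectories. Later work covers more policy classes and improves the constants [4, 5], with the same exponent.

Faster rates are known when monotonicity is dropped. Variance reduction gives $O(\epsilon^{-3})$ [6, 7]. Trajectory reuse gives $\tilde O(\epsilon^{-2})$ if the variance of the importance weights is uniformly bounded [8], which fails for Gaussian policies with unrestricted parameters. The rates in [9] concern suboptimality under gradient domination.

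In this paper we keep monotonicity, make neither of these assumptions, and obtain an exponent that is always below 3. For a fixed finite horizon and a fixed number of parameters, the whole run costs as much as one batch of [3] at gradient size $\epsilon$, up to constants and logarithms. The main difficulty is that old trajectories have determined the current policy, and also which other trajectories are available. We handle this with a chain of holdout samples in which each one checks the previous one.

Several ingredients come from earlier work. Greedy coordinate updates are from [3], and taking many off-policy steps per batch is as in [10]. Trajectory reuse at a cost exponential in the horizon appears in [11]. Our complexity measure is a Shtarkov sum [12] and a trajectory version of coverability [13]. Representing samples as Poisson points under a density is the device behind soft local times [14]. Description-length bounds and rarely triggered holdout checks come from adaptive data analysis [15, 16, 17]. Hiding a downturn ahead of a monotone learner appears in bandit lower bounds [18].

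Section 2 fixes the setting and Section 3 describes the update. Section 4 gives the batch size rule and the main theorem, and Section 5 gives lower bounds. All proofs are in Appendix A.

## 2 Preliminaries

We consider a Markov decision process (MDP) with an arbitrary measurable state space, action space $\mathcal A=[-\bar A,\bar A]$ of volume $|\mathcal A|=2\bar A>0$, and discount factor $\gamma\in(0,1)$. Rewards may be random and lie in $[-R,R]$. The performance of a parameter $\theta\in\mathbb R^m$ is

$$J(\theta)=\mathbb E_\theta\sum_{h=0}^{H-1}\gamma^hr_h,\qquad H\in\{1,2,\dots,\infty\}.$$

The objective in [3] has $H=\infty$, while its estimators use finite trajectories. We cover both cases.

In state $s$, policy $\pi_\theta$ draws from $\mathcal N(\theta^T\phi(s),\sigma^2)$ and clips the result to $\mathcal A$. Ending the episode when the draw leaves $\mathcal A$ is a special case, since the endpoints may lead to an absorbing state. As in [3], we assume the following throughout.

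**Assumption 2.1.** *$\|\phi(s)\|_\infty\le M_\phi$ for every state $s$.*

Let $w(a|z)$ be the density of the clipped action when the Gaussian mean is $z$. It is taken with respect to Lebesgue measure plus unit atoms at $\pm\bar A$ (cf. [19]). A trajectory $\tau$ of $t$ steps has law $p^t_\theta(\tau)\,\mathfrak m_t(d\tau)$, where

$$p^t_\theta(\tau)=\prod_{h<t}w\big(a_h\,|\,\theta^T\phi(s_h)\big).$$

The learner can compute $p_\theta^t$. The measure $\mathfrak m_t$ contains the unknown dynamics and rewards, and does not depend on $\theta$.

For a target $\epsilon>0$, set

$$\beta=1-\gamma,\qquad G=\frac{RM_\phi}{\sigma\beta^{3/2}},\qquad K=\frac G\epsilon,$$

and assume $K\ge2$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log K$ and $\log(1/\delta)$.

A learner starts from a given $\theta_0$. In round $i$ it either returns $\theta_i$, or runs one trajectory with $\pi_{\theta_i}$ and then chooses $\theta_{i+1}$, possibly at random. Let $N$ be the total number of trajectories.

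**Definition 2.2.** A learner is *$(\epsilon,\delta)$-safe* if, on every MDP and from every $\theta_0$, with probability at least $1-\delta$ it stops and

$$J(\theta_0)\le J(\theta_1)\le\dots\le J(\theta_N),\qquad\|\nabla J(\theta_N)\|_\infty\le\epsilon .$$

Here $\delta$ covers the whole run. In [3] it is spent once per coordinate and per update.

## 3 Multi-Step Updates for Gaussian Policies

Let $W$ be the least integer $W\ge4$ such that

$$\sum_{j\ge W}e^{-j/2}\sqrt{j+1}+2W^{3/2}e^{-W/4}\le\frac1{8K}.\tag{1}$$

Then $4\log K\le W=O(\log K)$. Define the update radius, the step size and the maximum number of updates by

$$\rho=\frac{\sigma\sqrt\beta}{M_\phi W},\qquad\alpha=\frac\rho{\lceil K\rceil},\qquad Q=\lfloor8WK\rfloor+1 .$$

Let $\Theta$ be the set of points of $\theta_0+\alpha\mathbb Z^m$ within $\ell_1$-distance $Q\rho$ of $\theta_0$.

### 3.1 Deterministic Framework

Suppose an estimate $\hat\nabla J(\theta')$ is available at every grid point with $\|\theta'-\theta\|_1\le\rho$. An *update* from $\theta$ sets $\theta'=\theta$ and repeats the following $\lceil K\rceil$ times.

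- If $\|\hat\nabla J(\theta')\|_\infty\le3\epsilon/4$, end the run and return $\theta'$.
- Otherwise, take the first coordinate of $\hat\nabla J(\theta')$ with largest absolute value. Move that coordinate of $\theta'$ by $\alpha$ in the direction of its sign.

The intermediate policies are not executed.

**Lemma 3.1.** *Suppose $\|\hat\nabla J-\nabla J\|_\infty\le\epsilon/4$ at all these grid points. An update that does not end the run gains at least $\rho\epsilon/4$. An update that ends the run does not decrease $J$, and its output satisfies $\|\nabla J(\theta')\|_\infty\le\epsilon$.*

### 3.2 Sampling Framework

We now express the gradients near $\theta$ through trajectories of $\pi_\theta$. Attach a height $u>0$ to each trajectory. Let $\nu_t$ be the product of $\mathfrak m_t$ and Lebesgue measure, and put

$$X^t_\theta=\{(\tau,u):0<u\le3p^t_\theta(\tau)\}.$$

This set has measure 3. To draw a uniform point from it, run $\pi_\theta$ and take $u$ uniform on $(0,3p_\theta^t(\tau)]$. The learner can test whether the point lies in any other $X^t_{\theta'}$.

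Split time into blocks of length $H_0=\lfloor1/\beta\rfloor$. For each block $j\geq 0$ with $jH_0<H$, let $t_j=\min\{H,(j+1)H_0\}$ and

$$\bar r_j=\frac\beta R\sum_{h=jH_0}^{t_j-1}\gamma^{h-jH_0}r_h,$$

$$f_{j,\theta',i}(\tau,u)=\mathbf 1\{u\le p^{t_j}_{\theta'}(\tau)\}\;\bar r_j\;\mathrm{clip}_{[-1,1]}\big(\rho\,\partial_i\log p^{t_j}_{\theta'}(\tau)\big).$$

Both take values in $[-1,1]$. Sums over $j$ include only blocks with $jH_0<H$.

**Lemma 3.2.** *If $\|\theta'-\theta\|_1\le\rho$, then for every coordinate $i$,*

$$\Big|\partial_iJ(\theta')-GW\sum_{j<W}\gamma^{jH_0}\int_{X_\theta^{t_j}}f_{j,\theta',i}\,d\nu_{t_j}\Big|\le\frac\epsilon8 .$$

## 4 Adaptive Batch Size

The sets $X_\theta^t$ of different policies overlap. Our aim is to pay for their union only once.

**Definition 4.1.** The *coverage* of a finite set $S$ of parameters at depth $t$ is

$$\mathcal C_t(S)=\int\max_{\theta\in S}p^t_\theta\,d\mathfrak m_t=\tfrac13\,\nu_t\Big(\bigcup_{\theta\in S}X^t_\theta\Big),\qquad \mathcal C_0(S)=1.$$

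The method performs at most $Q$ updates. It estimates the integrals of Lemma 3.2 with the rule of Section 4.1.

**Theorem 4.2.** *The method is $(\epsilon,\delta)$-safe. There is an absolute constant $c$ such that, on an event of probability at least $1-\delta$ on which Definition 2.2 is met, every update but the last gains at least $\rho\epsilon/4$ and*

$$N\le W^{c}\,\big(m+\log(1/\delta)\big)\,K^2\max_{1\le t\le\min\{H,W/\beta\}}\gamma^{2(t-1)}\,\mathcal C_t(S).$$

*Here $S$ is the set of parameters from which an update was started.*

### 4.1 Batch Selection Rule

Fix a depth $t$ and drop it from the notation. Let $\mathcal F$ be a finite family of functions with values in $[-1,1]$ that contains the constant 1. A *store* receives at most $Q$ queries $\theta\in\Theta$. For each query it must estimate $\int_{X_\theta}f\,d\nu$ to accuracy $\eta\in(0,1]$ for all $f\in\mathcal F$, while executing only $\pi_\theta$.

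Let $L$ be the least nonnegative integer with $2^{L+1}>18(L+1)^2Q/\eta$, and set

$$T=Q(L+1),\quad B=3+\lceil\log_8T\rceil,\quad Z=|\Theta|Q(L+2),\quad\delta_0=\Big(\frac\delta{16BZ^2}\Big)^{8B},$$

$$\omega=\frac\eta{2B(L+1)},\qquad q_\ell=6B\omega\,2^\ell,\qquad n_\ell=\frac{3q_\ell}{\omega^2}\log\frac{2|\mathcal F|}{\delta_0}.$$

The store has levels $\ell=0,\dots,L$. Level $\ell$ holds a region $U_\ell$, initially empty, and $B$ independent samples of that region, called *copies*.

To *insert $\theta$ at level $\ell$*, draw for each copy a Poisson$(3n_\ell)$ number of uniform points of $X_\theta$, and keep those outside $U_\ell$. Then replace $U_\ell$ by $U_\ell\cup X_\theta$. For $D\subseteq U_\ell$, let $e_h(D,f)$ be the sum of $f$ over the level-$\ell$ points of copy $h$ in $D$, divided by $n_\ell$.

A query $\theta$ is handled as follows.

1. Insert $\theta$ at level 0.
2. For $\ell=0,\dots,L$ in turn, *test* the cell $D=(X_\theta\cap U_\ell)\setminus\bigcup_{j>\ell}U_j$.
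   - Check 1 requires $e_1(D,1)\le q_\ell/2$.
   - Check $h$, for $2\le h\le B$, requires $|e_h(D,f)-e_{h-1}(D,f)|\le2\omega$ for all $f\in\mathcal F$.

   If a check fails, *reject* the cell and insert $\theta$ at level $\ell+1$. An insertion at level $L+1$ draws nothing and aborts the run.
3. Answer with the sum of $e_1(D,f)$ over the cells tested after the last insertion. These cells partition $X_\theta$.

The batch size thus grows only when a thinly sampled part of $X_\theta$ looks large, or when the copies disagree about it.

**Lemma 4.3.** *Let each query depend on the earlier answers and on randomness independent of the store. Let $S$ be the set of queries. With probability at least $1-\delta$, the store does not abort, all its answers have error at most $\eta$, and the number of trajectories it uses is*

$$O\Big(\log^7\frac{2Q}\eta\cdot\log\frac{2|\Theta||\mathcal F|Q}{\eta\delta}\cdot\Big(\frac Q\eta+\frac{\mathcal C_t(S)}{\eta^2}\Big)\Big).$$

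The method keeps one store for each block $j<W$, with depth $t_j$, confidence parameter $\delta/W$, and

$$\mathcal F_j=\{1\}\cup\{f_{j,\theta',i}:\theta'\in\Theta,\ i\le m\},\qquad\eta_j=\min\Big\{1,\frac{\gamma^{-jH_0}}{8KW^2}\Big\}.$$

Before an update from $\theta$, it queries every store at $\theta$. Substituting the answers for the integrals in Lemma 3.2 defines $\hat\nabla J$.

### 4.2 Explicit Bounds

The ratio $|\mathcal A|/(\sqrt{2\pi}\sigma)$ enters [3] through the step size. Here it limits how fast coverage can grow with depth. Let

$$C=2+\frac{|\mathcal A|}{\sqrt{2\pi}\sigma},\qquad\chi=\min\Big\{1,\frac{2\log(1/\gamma)}{\log C}\Big\}.$$

**Corollary 4.4.** *With probability at least $1-\delta$,*

$$N=\tilde O\Big(mK^2\max_{1\le t\le H}\gamma^{2(t-1)}\min\{K,C^t\}\Big).$$

*In particular, $N=\tilde O(mC^HK^2)$ for finite $H$, and $N=\tilde O(mC^\chi K^{3-\chi})$ for every $H\le\infty$.*

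## 5 Lower Bounds

In this section $\gamma$, $H$, $|\mathcal A|/\sigma$ and $\delta\le1/4$ are fixed, and $K\to\infty$. Constants may depend on the fixed quantities.

Let $\mathcal V_t(n)$ be the supremum of $\mathcal C_t(\{\vartheta+zv:z=1,\dots,n\})$ over all dimensions, MDPs, features satisfying Assumption 2.1, and vectors $\vartheta,v$ with $\|v\|_1\le\sigma/M_\phi$. Put

$$\mathcal V^*=\max_{1\le t\le H}\gamma^{2(t-1)}\,\mathcal V_t(\lceil K\rceil).$$

Theorem 4.2 charges for the coverage of the path that is followed. In the worst case, every safe learner pays for the coverage of a straight path.

**Theorem 5.1.** *For $m\ge2$, every $(\epsilon,\delta)$-safe learner has $\mathbb EN=\tilde\Omega(K^2\mathcal V^*)$ for some MDP, features and $\theta_0$. This holds even if the learner knows the transition model.*

**Proposition 5.2.** *With probability at least $1-\delta$, the method of Section 4 uses $\tilde O(K^2)$ trajectories if $m=1$, and $\tilde O(K^2\mathcal V^*)$ trajectories if $m=2$.*

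Stopping the method when its budget is exhausted turns these high-probability bounds into deterministic ones. It is therefore minimax optimal up to logarithms for $m=2$.

**Corollary 5.3.** *Fix $m\ge2$, and consider the minimax expected number of trajectories of $(\epsilon,\delta)$-safe learners.*

*(a) If $H$ is finite or $\gamma^2C\le1$, it is $\tilde\Theta(K^2)$.*

*(b) If $H=\infty$ and $\gamma^2C>1$, it is $\tilde O(K^{3-\chi})$ and $\tilde\Omega\big(K^{\max\{2+c,\;3-2\log_2(1/\gamma)\}}\big)$ for some $c>0$.*

The experiment in [3] has $\gamma=0.9$, $|\mathcal A|=4$, $\sigma=1$ and one parameter, so our bound there is $\tilde O(\epsilon^{-2})$. With the same constants, $m\ge2$ and $H=\infty$, the optimal exponent lies between 2.69 and 2.84.

## 6 Conclusions

In the setting of [3], reusing batches lowers the cost of a safe run from order $\epsilon^{-4}$ to $\tilde O(\epsilon^{-2})$ for finite horizons. For infinite horizons the cost is $\tilde O(\epsilon^{-3+\chi})$, and for $m\ge 2$ the rate $\epsilon^{-2}$ is lost exactly when $\gamma^2C>1$. Above this threshold we have determined the optimal rate only for $m=2$, and only in terms of $\mathcal V^*$.

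The results concern the number of trajectories. Our bound is linear in $m$ and has large logarithmic factors, so it improves on [3] for small $\epsilon$ rather than for all parameter values. A direct implementation of the checks enumerates $\mathcal F$, which takes time exponential in $m$. An efficient version remains open.

## A Proofs

By rescaling rewards, actions and parameters, we take $R=\sigma=M_\phi=1$. This leaves $K$, $C$ and all coverages unchanged. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $g_h$ for the Gaussian noise at step $h$.

**Proof of Lemma 3.1.** Regard clipping as part of the environment. Let $\Xi=\sum_{h\le t}\phi_i(s_h)g_h$ and $V=\sum_{h\le t}\phi_i(s_h)^2$. Differentiating the Gaussian likelihood twice gives $\partial_i^2\mathbb E r_t=\mathbb E[r_t(\Xi^2-V)]$, and $\mathbb E\Xi^2=\mathbb EV\le t+1$. Hence $|\partial_i^2J|\le2/\beta^2$, as in [5].

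Whenever a step is taken, the true derivative in its direction exceeds $\epsilon/2$. Since $\alpha/\beta^2\le\epsilon/W$, the step gains at least

$$\alpha\epsilon/2-\alpha^2/\beta^2\ge\alpha\epsilon/4.$$

Summing over the steps gives both claims about $J$. If the run ends, the gradient norm is at most $3\epsilon/4+\epsilon/4$. ∎

**Proof of Lemma 3.2.** The score and the likelihood ratio of a clipped action are conditional expectations of their Gaussian counterparts. Apply Jensen's inequality at each step. Under $\pi_{\theta'}$, the score $\psi=\partial_i\log p^t_{\theta'}$ then satisfies $\mathbb E\psi^2\le t$ and $\mathbb Ee^{x\psi}\le e^{x^2t/2}$ for all real $x$. Similarly,

$$\mathbb E_{\theta'}\big(p^t_{\theta'}/p^t_\theta\big)^W\le\exp\big(W(W+1)t\rho^2/2\big).$$

For $t\le W/\beta$ we have $t\rho^2\le1/W$. Chernoff's and Markov's inequalities give

$$\mathbb P_{\theta'}(\rho|\psi|>1)\le2e^{-W/2},\qquad\mathbb P_{\theta'}(p^t_{\theta'}>3p^t_\theta)\le3^{-W}e^{(W+1)/2}\le2e^{-W/2}.$$

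Writing $\psi_j$ for the score at depth $t_j$, we have

$$\partial_iJ(\theta')=\beta^{-1}\sum_j\gamma^{jH_0}\,\mathbb E_{\theta'}[\bar r_j\psi_j].$$

Since $\gamma^{H_0}\le e^{-1/2}$, term $j$ has absolute value at most $Ge^{-j/2}\sqrt{j+1}$.

As $GW=1/(\beta\rho)$, term $j<W$ of the sum in the lemma equals

$$\beta^{-1}\gamma^{jH_0}\,\mathbb E_{\theta'}\Big[\min\{1,3p_\theta/p_{\theta'}\}\,\bar r_j\,\mathrm{clip}_{[-1/\rho,1/\rho]}(\psi_j)\Big].$$

The integrand differs from $\bar r_j\psi_j$ only on the two events above, and there by at most $|\psi_j|$. By Cauchy–Schwarz, the error in this term is at most $2G\sqrt We^{-W/4}$. Summing over $j$ and using (1) finishes the proof. ∎

**Proof of Lemma 4.3.** The sets $X_\theta$, $\theta\in\Theta$, divide their union into finitely many atoms. Each copy at each level receives points on an atom at most once. We may therefore draw independent Poisson processes $\Pi_{\ell,h}$ of intensity $n_\ell\nu$ in advance, and let insertions reveal them. "Copy $h$" will mean the family $(\Pi_{\ell,h})_\ell$. We condition on the randomness outside the store.

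*Step 1: one cell.* Say that copy $h$ *errs* on a level-$\ell$ cell $D$ if

$$\max_{f\in\mathcal F}\Big|e_h(D,f)-\int_Df\,d\nu\Big|>\omega\max\{1,\nu(D)/q_\ell\}.$$

For fixed $D$ and $f$, Bernstein's inequality for Poisson sums bounds the probability of a deviation larger than $x$ by

$$2\exp\Big(-\frac{n_\ell x^2}{2\nu(D)+2x/3}\Big).$$

As $\omega\le q_\ell$, a copy errs on a fixed cell with probability at most $2|\mathcal F|e^{-n_\ell\omega^2/(3q_\ell)}=\delta_0$.

Suppose checks $1,\dots,h$ pass and copy $h$ does not err. Then

$$e_h(D,1)\le q_\ell/2+2(B-1)\omega\le q_\ell-\omega.$$

This forces $\nu(D)\le q_\ell$, since otherwise $e_h(D,1)\ge\nu(D)(1-\omega/q_\ell)>q_\ell-\omega$. The error tolerance on $D$ is then $\omega$. This gives the first two facts below, and the third follows from $\omega\le q_\ell/4$.

- (i) If the first failed check is $h\ge2$, then copy $h-1$ or copy $h$ errs.
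- (ii) If all checks pass and copy $B$ does not err, then every $e_1(D,f)$ has error at most $2B\omega$.
- (iii) If check 1 fails and copy 1 does not err, then $\nu(D)\ge q_\ell/4$.

*Step 2: a counting bound.* A cell rejected at level $\ell$ becomes part of $U_{\ell+1}$. Hence the cells rejected at any one level are pairwise disjoint.

Suppose that for each $j\ge1$ we have at most $Z^j$ families of at most $j$ cells. Suppose the families do not depend on copy $h$, and that within a family the cells of equal level are disjoint. Errors of copy $h$ within a family are then independent. The probability that, for some $j$, it errs on more than $j/(8B)$ cells of one of the corresponding families is at most

$$\sum_{j\ge1}Z^j2^j\delta_0^{j/(8B)}=\sum_{j\ge1}\Big(\frac\delta{8BZ}\Big)^j\le\frac\delta{4BZ}.\tag{2}$$

*Step 3: cost.* Let $I_\ell$ be the number of insertions at level $\ell$, and let $\bar I_\ell=\sum_{j\ge\ell}I_j$. The chronological list of insertions (parameter, level) at levels $\ge\ell$ determines all cells rejected at level $\ell$. There are at most $Z^j$ lists of length $j$, and each determines a disjoint family.

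Apply (2) for every $\ell$ and $h$. With probability at least $1-\delta/4$, each copy errs on at most $\bar I_\ell/(8B)$ of the cells rejected at level $\ell$, for every $\ell$.

By (i) and (iii), a rejected cell on which no copy errs has measure at least $q_\ell/4$. These cells are disjoint subsets of a set of measure $3\mathcal C_t(S)$. Therefore

$$I_{\ell+1}\le\frac{12\,\mathcal C_t(S)}{q_\ell}+\frac{\bar I_\ell}8,\qquad0\le\ell\le L.$$

Let $\Sigma=\sum_{\ell=0}^{L+1}2^\ell I_\ell$. Multiply the inequality by $2^{\ell+1}$ and sum over $\ell$. Using $I_0\le Q$, $\sum_\ell2^\ell\bar I_\ell\le2\Sigma$ and $q_0=3\eta/(L+1)$, we obtain

$$\Sigma\le2Q+16(L+1)^2\,\mathcal C_t(S)/\eta.$$

Since $\mathcal C_t(S)\le Q$, this is less than $2^{L+1}$. Thus $I_{L+1}=0$, and the store does not abort.

The number $N'$ of trajectories is a sum of Poisson variables whose adaptively chosen means add up to some $\mu\le3Bn_0\Sigma$. The running value of $\exp(N'-(e-1)\mu)$ is a martingale. So $N'\le2\mu+\log(4/\delta)$ with probability at least $1-\delta/4$. The stated cost follows from

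$$n_0=36B^2(L+1)\,\eta^{-1}\log(2|\mathcal F|/\delta_0),\qquad B,L=O(\log(2Q/\eta)).$$

*Step 4: accuracy.* There are at most $T$ tests. For $h\ge2$, let $\mathcal T_h$ be the set of indices of the tests whose first failed check is at least $h$.

For any $\mathcal T\subseteq\{1,\dots,T\}$, define a *replay* of the whole interaction. It performs only checks $1,\dots,h-1$, and it also rejects at every test in $\mathcal T$. Answers use only copy 1, so the replay does not depend on copy $h$. When $\mathcal T=\mathcal T_h$, induction over the tests shows that the replay equals the real run.

There are at most $T^j\le Z^j$ sets $\mathcal T$ of size $j$. Condition on the other copies, and apply (2) to the cells that each replay rejects at the tests in $\mathcal T$. With probability at least $1-\delta/4$, for every $h\ge2$, copy $h$ errs at no more than $|\mathcal T_h|/(8B)$ of the tests in $\mathcal T_h$.

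A test whose first failed check is $i\ge3$ belongs to both $\mathcal T_{i-1}$ and $\mathcal T_i$. By (i), copy $i-1$ or copy $i$ errs there. Hence, for $2\le h<B$,

$$|\mathcal T_{h+1}|\le\sum_{i=h}^B\frac{|\mathcal T_i|}{8B}\le\frac{|\mathcal T_h|}8.$$

It follows that $|\mathcal T_B|\le T\,8^{2-B}<1$. The real run therefore equals the replay with $h=B$ and $\mathcal T=\emptyset$.

The cells of that replay do not depend on copy $B$. So copy $B$ errs on none of them, except with probability $T\delta_0\le\delta/4$. By (ii), every answer then has error at most $2B\omega(L+1)=\eta$. The four exceptional probabilities add up to at most $\delta$. ∎

**Proof of Theorem 4.2.** Apply Lemma 4.3 to each store, treating the Poisson processes of the other stores as outside randomness. With probability at least $1-\delta$ its conclusions hold for all stores.

The errors in the answers change each coordinate of $\hat\nabla J$ by at most

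$$GW\sum_{j<W}\gamma^{jH_0}\eta_j\le\epsilon/8.$$

Together with Lemma 3.2, this shows that Lemma 3.1 applies to every update. An update that does not end the run gains at least $\rho\epsilon/4=1/(4\beta WK)$. Since $|J|\le1/\beta$, there are at most $8WK<Q$ such updates. The run therefore ends at an $\epsilon$-stationary policy without decreasing $J$.

For the cost, note that $|\Theta|\le(2Q\lceil K\rceil+1)^m$, $|\mathcal F_j|\le m|\Theta|+1$ and $Q/\eta_j=O(K^2W^3)$. Also $\gamma^{H_0-1}\ge\gamma^{\gamma/\beta}\ge1/e$, so $\gamma^{jH_0}\le e\gamma^{t_j-1}$ and

$$\mathcal C_{t_j}(S)/\eta_j^2\le Q+64e^2K^2W^4\,\gamma^{2(t_j-1)}\mathcal C_{t_j}(S).$$

Sum the bound of Lemma 4.3 over the stores. The terms without coverage are absorbed because $\mathcal C_1(S)\ge1$. ∎

**Proof of Corollary 4.4.** The function $\sup_zw(a|z)$ equals $1/\sqrt{2\pi}$ in the interior of $\mathcal A$ and 1 at each endpoint. Its integral is therefore $C$, which gives

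$$\mathcal C_t(S)\le C\,\mathcal C_{t-1}(S).\tag{3}$$

Also $\mathcal C_t(S)\le|S|\le Q$. Hence $\mathcal C_t(S)\le\min\{Q,C^t\}$. For the last claim, use $\min\{K,C^t\}\le K^{1-\chi}C^{\chi t}$ and $\gamma^2C^\chi\le1$. ∎

For the remaining proofs, $K$ is large and $\zeta=W^{-4}$. A quantity is *negligible* if it is $O(K^{-a})$ for every $a$, uniformly over MDPs and parameters. An example is $\Phi(-W/2)$.

**Lemma A.1.** *Let $t\le W/\beta$, $|\lambda-1|\le\zeta$ and $\|\theta'-\lambda\theta\|_1\le2\zeta$. Then $\int(p^t_\theta-2p^t_{\theta'})_+\,d\mathfrak m_t$ is negligible.*

*Proof.* Run $\pi_\theta$. Except with negligible probability, $|g_h|\le W$ at every step. Let $z$ and $z'$ be the mean actions of the two policies at one step.

Suppose first that $|z|\le\bar A+2W$. Then $|z'-z|=O(\zeta W)$. The inequality $\varphi(x)/\Phi(x)\le|x|+1$ gives $|\partial_z\log w(a|z)|\le|z|+\bar A+1$ for all $a\in\mathcal A$. So the two log-densities differ by $O(\zeta W^2)$.

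Otherwise the action is the endpoint with the sign of $z$. The mean $z'$ has the same sign and $|z'|\ge\bar A+W$, so $w(a|z')\ge\Phi(W)\,w(a|z)$.

Over $t$ steps, $\log(p_\theta^t/p_{\theta'}^t)\le O(\zeta W^3)\le\log2$. Thus $\mathbb P_\theta(p^t_\theta>2p^t_{\theta'})$ is negligible, and this probability bounds the integral. ∎

**Proof of Theorem 5.1.** Set $\kappa=\zeta^3$ and $Y=\lfloor\kappa K/W\rfloor$. Choose $0\le t<H$ to maximize $\gamma^{2t}\mathcal V_t(Y)$, and write $\mathcal V=\mathcal V_t(Y)$. Then $\gamma^{2t}\mathcal V\ge1$ and $\mathcal V\le Y$, so $t\le W/\beta$.

Coverage is subadditive in $S$. With (3), this gives $\mathcal V^*=\tilde O(\gamma^{2t}\mathcal V)$. It is therefore enough to prove $\mathbb EN\ge\gamma^{2t}\mathcal VY^2$.

Fix an MDP $\mathcal M$, features $\phi$ and a progression $\vartheta+zv$, $z=1,\dots,Y$, with coverage at least $\mathcal V/2$ at depth $t$. The maximum-likelihood estimate $\hat z\in\{1,\dots,Y\}$ from $t$ steps satisfies

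$$\sum_{z=1}^Y\mathbb P_{\vartheta+zv}(\hat z=z)\ge\mathcal V/2.\tag{4}$$

*Step 1: the reference MDP.* Only two features will be nonzero. Take $Y_0$ large enough that all features below are bounded by 1. Write the first two parameters as $(\lambda\xi,\lambda Y_0)$; we only need $\xi$ when $\lambda$ is near 1. The initial policy has $\xi=0$ and $\lambda=1$.

A *comparison with $y$* is a step with features $(1,-y/Y_0)$. Its mean action is $\lambda(\xi-y)$.

An episode follows one of three equally likely branches. Its only nonzero reward comes at the last step of the branch and takes values $\pm1$. The episode then enters an absorbing state.

- **Anchor.** Draw $j$ uniformly from $\{1,2\}$. Take one step with features $(0,jz^*/Y_0)$, where $z^*=\sqrt{(2/3)\log2}$. The mean reward is $\frac{(-1)^j}2\mathbf 1\{a>0\}$.
- **Ramp.** Draw $y$ uniformly from $[-2Y,2Y]$ and compare with $y$. The mean reward is $\kappa\mathbf 1\{a>0\}$.
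- **Probe.** Draw $x$ uniformly from $[-2Y,2Y]$. Simulate $\mathcal M$ for $t$ steps with features $(v^T\phi,\,(\vartheta-xv)^T\phi/Y_0)$, keeping $x$ and the history in the state. This runs the policy $\lambda(\vartheta+(\xi-x)v)$ in $\mathcal M$. Then compare with $y=x+\hat z$. The mean reward is 0.

Let $F=3J$ for this MDP. Then

$$F=\tfrac14\big[\Phi(2z^*\lambda)-\Phi(z^*\lambda)\big]+\frac\kappa{4Y}\int_{-2Y}^{2Y}\Phi(\lambda(\xi-y))\,dy.$$

The first term has a unique, nondegenerate maximum at $\lambda=1$ and vanishes at infinity. The second lies in $[0,\kappa]$.

Call a run *successful* if it meets Definition 2.2. On a successful run, $F$ gains at most $\kappa$ in total, and $|\lambda-1|=O(\sqrt\kappa)\le\zeta$ throughout. For such $\lambda$, the value at any $\xi<-Y$ is below the initial value. For $|\xi|\le Y$,

$$\partial_1J\ge\frac{\kappa}{15Y}\ge\frac{W}{15K}>\epsilon.$$

A successful run therefore ends with $\xi>Y$.

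*Step 2: the probe.* Let $|\lambda-1|\le\zeta$. Conditional on the probe branch, its final comparison satisfies

$$\mathbb P(|y-\xi|\le\zeta,\ a>0)\ge\frac{\zeta\mathcal V}{30Y}\quad\text{for }\xi\in[0,Y],\tag{5}$$

$$\mathbb P(|y-\xi|\le W)=O(W\mathcal V/Y)\quad\text{for every }\xi.\tag{6}$$

For (5), integrate over the values of $x$ for which $\xi-x$ is within $\zeta$ of some $z\in\{1,\dots,Y\}$. By Lemma A.1 and (4),

$$\mathbb P(|y-\xi|\le\zeta)\ge\frac{2\zeta}{4Y}\cdot\frac12\Big(\frac{\mathcal V}2-o(1)\Big)\ge\frac{\zeta\mathcal V}{10Y}.$$

Given this event, $a>0$ has probability at least $1/3$.

The probability in (6) is at most

$$\frac1{4Y}\int_0^{1/2}\sum_{z\in u+\mathbb Z/2}\mathbb P_{\lambda(\vartheta+zv)}(|\hat z-z|\le W)\,du.$$

The nonzero terms come from a progression of at most $3Y$ policies with spacing at most 1, whose coverage is at most $3\mathcal V$. Each trajectory is counted at most $4W+1$ times. This proves (6).

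*Step 3: alternative MDPs.* Let

$$\Delta=\frac{18000\,\kappa W}{\gamma^t\zeta\mathcal V}.$$

This tends to 0 because $\gamma^t\mathcal V\ge1$. For $k\in[0,Y/2]$, alternative $k$ changes the reference MDP in two ways.

- The mean probe reward is lowered by $\Delta$ on $\{a>0,\ y>k+W\}$.
- The mean ramp reward is lowered by $1600\kappa$ on $\{a>0,\ y>k+3W\}$.

Let $F_k$ be three times its performance, and let $|\lambda-1|\le\zeta$. If $\xi\le k$, then $F-F_k$ is negligible. If $\xi>k+2W$ and $d=\min\{\xi,Y\}-k$, then

$$F-F_k\ge100\,\kappa d/Y.\tag{7}$$

Indeed, for $d\le6W$ the probe loses at least $600\kappa W/Y$, by (5). For $d>6W$ the ramp loses at least $1600\kappa(d-3W)/(8Y)$.

*Step 4: a distinguishing event.* Draw $k$ uniformly from $[0,Y/2]$, independently of the learner. Let $i_1$ be the first round in which $\xi>k+2W$, or $|\lambda-1|>\zeta$, or the learner stops. Let $i_0\ge1$ be the first round with $\xi>k$.

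Let $E$ be the event that $i_1$ is finite, $|\lambda_{i_1}-1|\le\zeta$, $\xi_{i_1}>k+2W$, and

$$F(\theta_{i_1})-F(\theta_{i_0-1})\le99\,\kappa d/Y,\qquad d=\min\{\xi_{i_1},Y\}-k.\tag{8}$$

This event is determined before the trajectory of round $i_1$ is drawn. By (7), it implies $F_k(\theta_{i_1})<F_k(\theta_{i_0-1})$. Its probability under alternative $k$ is therefore at most $\delta\le1/4$.

Now fix a successful run in the reference MDP. Define a measure on $\mathbb R$ by placing each gain $F(\theta_i)-F(\theta_{i-1})$ at the point $\min\{Y,\max_{j\le i}\xi_j\}$. Its total mass is at most $\kappa$, and the left side of (8) is at most the mass of $(k,k+d]$.

By the Hardy–Littlewood maximal inequality, the points that lie in some interval $I$ of mass greater than $b|I|$ have Lebesgue measure at most $3\kappa/b$. Taking $b=99\kappa/Y$ shows that (8) fails for at most a fraction $6/99$ of the values of $k$. So $E$ has probability at least $0.65$ in the reference MDP.

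By Pinsker's inequality, the Kullback–Leibler divergence of the reference law of $(k,\text{history up to }i_1)$ from the alternative law is at least $2(0.4)^2$.

*Step 5: information per trajectory.* By the chain rule for stopped experiments (cf. [20]), this divergence is the expected sum, in the reference MDP, of the divergences of the trajectories before round $i_1$. Those trajectories have $\xi\le k+2W$ and $|\lambda-1|\le\zeta$.

Two $\pm1$ rewards with means in $[-1/2,1/2]$ have divergence at most $4/3$ times the squared difference of the means. The contribution of the ramp is negligible.

The probe contributes $O(\Delta^2)$ when $a>0$ and $y>k+W$. Up to negligible probability, this requires $|y-\xi|\le W$ and $k\in[\xi-2W,\xi]$. The reference run does not depend on $k$, so we can average over $k$ round by round. By (6), and since $\gamma^{2t}\mathcal VY^2\le K^3$, the total divergence is at most

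$$\mathbb EN\cdot\Big[O\Big(\frac{\Delta^2W^2\mathcal V}{Y^2}\Big)+\text{negligible}\Big]=\mathbb EN\cdot\frac{o(1)}{\gamma^{2t}\mathcal VY^2}.$$

Comparing with Step 4 gives $\mathbb EN\ge\gamma^{2t}\mathcal VY^2$. ∎

**Proof of Proposition 5.2.** The set $S$ has at most $Q$ points and $\ell_1$-diameter $O(K)$. Replace each point of norm at most $\zeta$ by 0. Scale every other point by a factor in $[1,1+\zeta]$ so that its norm has the form $\zeta(1+\zeta)^i$. Only $O(W/\zeta)$ different norms occur.

For $m=1$, this leaves a set $S'$ of $O(W/\zeta)$ points.

For $m=2$, the points of a given norm lie on the four sides of a square. They still have diameter $O(K)$, because

$$\Big\|\frac x{\|x\|_1}-\frac y{\|y\|_1}\Big\|_1\le\frac{2\|x-y\|_1}{\|x\|_1}.$$

Round them along each side to a progression of spacing $\zeta$. The resulting set $S'$ lies in $O(W/\zeta^2)$ progressions of $\lceil K\rceil$ terms.

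In both cases Lemma A.1 gives $\mathcal C_t(S)\le2\,\mathcal C_t(S')+o(1)$ for $t\le W/\beta$. This is $\tilde O(1)$ for $m=1$ and $\tilde O(\mathcal V_t(\lceil K\rceil))$ for $m=2$. Theorem 4.2 finishes the proof. ∎

**Proof of Corollary 5.3.** The upper bounds are Corollary 4.4. The lower bound in (a) is Theorem 5.1 with $\mathcal V^*\ge1$.

For (b), we bound $\mathcal V_t$ from below using the policies $(z,Y_0)$, with $z$ an integer and $Y_0$ large. An MDP can give them any mean action $b'(z-y)$, where $|b'|\le1$, $y$ is bounded, and both may depend on the history. For any rule that decodes $z$ from the trajectory, coverage is at least $\sum_z\mathbb P_z(\text{the rule outputs }z)$.

First take $2^t$ values of $z$ spaced $2W$ apart, where $t$ is the largest integer with $2^{t+1}W\le K$. Bisection on the signs of the actions finds $z$ with error probability at most $t\Phi(-W)$. Hence $\mathcal V_t(\lceil K\rceil)\ge2^{t-1}$, and

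$$\mathcal V^*=\tilde\Omega\big(K^{1-2\log_2(1/\gamma)}\big).$$

Next choose $b<C$ with $\gamma^2b>1$. Partition $\mathcal A$ into sets $E_i$, consisting of short interior intervals and the two endpoints. Assign to each interval a rational mean $z_i$ inside it, and to each endpoint a rational mean far beyond it. For a fine enough partition and distant enough means, $\sum_iw(E_i|z_i)>b$, where $w(E|z)$ is the probability of $E$. By continuity, a large common denominator $d$ of the $z_i$ satisfies

$$\sum_i\min_{|u|\le1/d}w(E_i\,|\,z_i+u)\ge b.$$

Let $j_i=dz_i$ and $\Lambda=2\max_i|j_i|+1$. Encode a string $(i_0,\dots,i_{t-1})$ as

$$z=\sum_{h<t}j_{i_h}\Lambda^{t-1-h}.$$

These values are distinct and lie among $\Lambda^t$ consecutive integers. At step $h$ use the mean action

$$\frac{z-\sum_{g<h}j_{\hat\imath_g}\Lambda^{t-1-g}}{d\,\Lambda^{t-1-h}},$$

and let $\hat\imath_h$ be the index of the set that contains the action. If the earlier digits were decoded correctly, this mean is within $1/d$ of $z_{i_h}$.

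Summing the probability of correct decoding over all strings gives $\mathcal V_t(\Lambda^t)\ge b^t$. With $t=\lfloor\log_\Lambda K\rfloor$, we obtain $\mathcal V^*=\Omega(K^c)$ for $c=\log_\Lambda(\gamma^2b)>0$. Theorem 5.1 now gives both lower bounds in (b). ∎
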